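\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cR}{\mathcal R}

\title{THE ACCURACY LIMIT OF SPIKING SPARSE RECOVERY\\ WITH A POTENTIAL FLOOR AND A REFRACTORY PERIOD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
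\maketitle

\begin{abstract}
Adaptive spiking sparse recovery (A-SSR) uses a non-convex penalty to make firing rates a more accurate estimate of a sparse signal. We determine how accurate they can become. The neurons of A-SSR have a synaptic time constant $\tau$, a refractory period $t^{ref}$, which we take to be at most $\tau$, and a floor that keeps their potentials non-negative. Consider noiseless $k$-sparse signals with entries in $[0,1]$, where $k\ge2$. Fix any unit-norm dictionary whose atoms are not all orthogonal and on which non-negative $\ell_1$ minimization recovers these signals. We prove that the worst-case long-run error of the rates, minimized over the penalty, its weight and the input gain, is $\Theta(\sqrt{t^{ref}/\tau})$, with constants depending on the dictionary. The $\ell_1$ penalty already attains this order. When the floor is removed, the optimal error becomes $\Theta(t^{ref}/\tau)$.
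\end{abstract}

\section{Introduction}
Sparse recovery (SR) asks for a vector with few non-zero entries that explains a stimulus $\mathbf s\in\mathbb R^M$ through a dictionary $\bPhi=[\bm\phi_1,\dots,\bm\phi_N]$ of unit-norm atoms. For non-negative signals, a common formulation is
\begin{equation}\label{opt}
\min_{\ba\ge0}\ \frac12\|\mathbf s-\bPhi\ba\|^2+\lambda\sum_{i=1}^N g(a_i),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The locally competitive algorithm \cite{rozell} treats such problems with an analog network, and Shapero et al.\ \cite{shapero} gave a spiking version whose output is the vector of firing rates. For the $\ell_1$ penalty, Tang, Lin and Davies \cite{tang} proved that the rates converge to the solution when it is unique, assuming non-negative atoms and a condition on inter-spike intervals. Chou, Chung and Lu \cite{chou} obtained convergence rates for a model with instantaneous synapses, and Du et al.\ \cite{du} extended the spiking algorithm to other neuron models.

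Since the $\ell_1$ penalty shrinks large coefficients, Zhang, Yu and Zheng \cite{zyz} proposed A-SSR, in which a rate-dependent leak implements a concave $g$. A journal version with a hardware implementation is \cite{zyze}. The neurons in \cite{zyz} have two features that those in \cite{tang} lack: a refractory period $t^{ref}$, which bounds the currents, and a floor at zero, which bounds the potentials. Both are used in the argument for \cite[Theorem 1]{zyz}, which states that the rates converge to a critical point of (\ref{opt}). This would leave the penalty as the only source of bias.

However, the two features also alter the charge that a neuron collects. The refractory period removes about $t^{ref}a^2$ from a rate $a$, which is the textbook saturation of an integrate-and-fire neuron \cite{gerstner}. On its own, this effect could be reduced by scaling the stimulus down. We show that the floor prevents this remedy. It discards the negative part of the fluctuations that one neuron causes in another, and so inflates weak rates by an amount of order $1/\tau$. For an input gain $G$, the two errors in the estimate are of order $Gt^{ref}$ and $1/(G\tau)$.

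In this work, we prove that no penalty allowed in \cite{zyz} avoids this trade-off, and we give matching upper bounds (Table \ref{tab}). The bounds hold dictionary by dictionary, cover overcomplete dictionaries with correlations of both signs, and do not assume that the rates converge. In this worst-case sense, non-convexity gains at most a constant factor, whereas removing the floor squares the error. Charge lost at a reset is a known source of error in converted feedforward networks \cite{rueckauer}, and negative potentials are known to hinder the tracking of changing inputs \cite{oh}. We know of no earlier lower bound for spiking SR that is uniform over penalties and gains.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
& best $\ell_1$ penalty & best non-convex penalty\\
\hline
floor at zero, as in \cite{zyz} & $\Theta(\sqrt{t^{ref}/\tau})$ & $\Theta(\sqrt{t^{ref}/\tau})$\\
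no floor & $\Theta(t^{ref}/\tau)$ & $\Theta(t^{ref}/\tau)$\\
\hline
\end{tabular}
\caption{Worst-case noiseless error at the best gain, for $k\ge2$, $t^{ref}\le\tau$, and a fixed non-orthogonal dictionary that satisfies the recovery condition $(C_k)$ of Section \ref{sec-rules}.}
\label{tab}
\end{table}

\section{Accuracy of Adaptive Spiking Sparse Recovery}

\subsection{The Dynamic with Floor and Refractory Period}
We measure time in units of $\tau$, so the refractory period is $\varrho=t^{ref}/\tau$. Let $\bOm=\bPhi^T\bPhi$ and $\mathbf b=\bPhi^T\mathbf s$. Neuron-$i$ has spike count $n_i(t)$, firing rate $a_i(t)=n_i(t)/t$, and synaptic trace $r_i(t)=\sum_{s\le t}e^{-(t-s)}$, where the sum runs over its spike times. Thus $\int_0^t r_i=n_i(t)-r_i(t)$ and $0\le r_i\le1+1/\varrho$. Its net current is
\begin{equation}\label{current}
J_i=b_i-\sum_{j\ne i}\Omega_{ij}r_j-\Lambda(a_i),\qquad \Lambda=\lambda g'.
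\end{equation}

The potential $\nu_i$ starts at $0$ and stays in $[-D,1]$. The floor depth is $D=0$ in \cite{zyz}, and $D=\infty$ means that there is no floor. Every neuron whose potential reaches $1$ spikes and is reset to $0$. At almost every time, a neuron is in one of three states:
\begin{itemize}
\item \emph{refractory}, for a time $\varrho$ after each spike, with $\dot\nu_i=0$;
\item otherwise \emph{clamped}, if $\nu_i=-D$ and $J_i<0$, with $\dot\nu_i=0$;
\item otherwise \emph{free}, with $\dot\nu_i=J_i$.
\end{itemize}
This is the neuron described in words in \cite[Section 2.1]{zyz}, with the leak acting as a current. Formula (4) of that paper evaluates the leak at the upper limit of integration and has no term for the clamped or refractory states. We follow the verbal description.

Let $\ell_i(t)$ be the integral of $-J_i$ over the clamped times up to $t$, and let $m_i(t)$ be the integral of $J_i$ over the refractory times. The vector $\by=\br+\bnu$ does not jump at spikes. It is locally Lipschitz and obeys the charge balance
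\begin{equation}\label{balance}
\dot\by=\mathbf b-\bOm\br-\Lambda(\ba)+\dot{\bm\ell}-\dot\bmm,\qquad \by(0)=0.
\end{equation}
Derivatives are understood almost everywhere, and $\Lambda$ acts entrywise. We write $u^\pm=\max(\pm u,0)$.

\subsection{Rules for the Penalty, Gain and Dictionary}\label{sec-rules}
The three rules of \cite{zyz} require that $g$ be non-negative and subanalytic, that $g'$ be continuous and non-negative, and that $-1/\lambda<g''<0$ on $(0,\infty)$. We allow a larger class: a \emph{leak} is any continuous, non-negative, non-increasing function $\Lambda$ on $[0,\infty)$. A constant leak gives the $\ell_1$ penalty.

We also allow a gain $G>0$. A signal $\hat\ba$ is presented as $\mathbf s=\bPhi\bx$ with $\bx=G\hat\ba$, and it is estimated by $\ba(t)/G$. Define
\[
\Err(G,\Lambda)=\sup_{\hat\ba}\ \limsup_{t\to\infty}\|\ba(t)/G-\hat\ba\|,
\qquad
\cR_D=\inf_{G,\Lambda}\Err(G,\Lambda),
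\]
where $\hat\ba$ ranges over the $k$-sparse vectors in $[0,1]^N$. The gain and the leak may depend on $\bPhi$, $k$, $D$ and $\varrho$. Our choice of time unit only rescales $G$ and $\Lambda$, so it does not affect $\cR_D$.

The upper bounds need the following condition.
\begin{itemize}
\item[$(C_k)$] For each set $S$ of at most $k$ indices, the atoms in $S$ are linearly independent, and some $\mathbf h\in\mathbb R^M$ satisfies $\bm\phi_i^T\mathbf h=1$ for $i\in S$ and $\bm\phi_j^T\mathbf h<1$ for $j\notin S$.
\end{itemize}
By strict complementarity in linear programming, $(C_k)$ holds exactly when non-negative $\ell_1$ minimization uniquely recovers every non-negative $k$-sparse vector; see \cite{donoho} for its geometric form. Coherence below $1/(2k-1)$ is sufficient \cite{fuchs}.

\subsection{The Optimal Error}
Put $B=\|\bPhi\|_2\ge1$ and $D_\Phi=\max_{i\ne j}|\Omega_{ij}|(1-|\Omega_{ij}|)$.

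\begin{theorem}\label{main}
Let $k\ge2$ and $0<\varrho\le1$.
\begin{enumerate}
\item[(i)] If $0\le D<D_\Phi$, then $\cR_D\ge c_0B^{-1}(D_\Phi-D)^2\sqrt\varrho$, where $c_0>0$ is an absolute constant.
\item[(ii)] If $0<\max_{i\ne j}|\Omega_{ij}|<1$, then $\cR_\infty\ge c\varrho$, where $c>0$ depends only on $\bPhi$.
\item[(iii)] If $(C_k)$ holds, then $\cR_D\le C\sqrt\varrho$ for each finite $D\ge0$, and $\cR_\infty\le C\varrho$, where $C$ depends only on $\bPhi$, $k$ and $D$. Each bound is achieved by an $\ell_1$ penalty, and also by a penalty that obeys the three rules of \cite{zyz}.
\end{enumerate}
In particular, if $(C_k)$ holds and $\bOm\ne\mathbf I$, then $\cR_0=\Theta(\sqrt\varrho)$ and $\cR_\infty=\Theta(\varrho)$.
\end{theorem}

The last statement follows because $(C_2)$ excludes $|\Omega_{ij}|=1$. The proof has six lemmas. Lemma \ref{lem-one} shows that an accurate network must have a small leak and a limited gain. Lemmas \ref{lem-floor} and \ref{lem-ref} then find $2$-sparse signals on which it errs. Lemmas \ref{lem-tools}--\ref{lem-up2} give the upper bounds.

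\subsection{Lower Bounds}
If $\Err(G,\Lambda)\ge1/(3B)$, there is nothing to prove. Throughout this subsection we therefore fix $\eta$ with
\[
\Err(G,\Lambda)<\eta\le\frac1{3B},\qquad\text{and put }\varepsilon=G\eta .
\]
For each admissible $\bx$, we have $\|\ba(t)-\bx\|\le\varepsilon$ for all large $t$. Write $\overline f=\limsup_{t\to\infty}t^{-1}\int_0^tf$. Each row of $\bOm$ has norm at most $B$, so the neurons outside the support $S$ of $\bx$ have little influence:
\begin{equation}\label{outside}
\overline{\textstyle\sum_{j\notin S}|\Omega_{ij}|r_j}\le B\varepsilon\qquad\text{for every } i.
\end{equation}

\begin{lemma}\label{lem-one}
For every $D\in[0,\infty]$, we have $\varrho G\le3B\eta$ and $\Lambda(4B\varepsilon)\le2B\varepsilon$.
\end{lemma}
\begin{proof}
Let $\bx$ have the single non-zero entry $x_1=\xi\in(\varepsilon,G]$. Each spike needs a rise of $\nu_1$ from $0$ to $1$. Hence $n_1(t)$ is at most the integral of $J_1^+$ over the non-refractory times, whose total length is at most $t-\varrho(n_1(t)-1)$. For large $t$ we have $|a_1-\xi|\le\varepsilon$, and so $\Lambda(a_1)\ge\Lambda(\xi+\varepsilon)$. Dividing by $t$ and using (\ref{outside}) gives
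\[
\xi-\varepsilon\le[\xi-\Lambda(\xi+\varepsilon)]^+\bigl(1-\varrho(\xi-\varepsilon)\bigr)+B\varepsilon,
\qquad 0\le1-\varrho(\xi-\varepsilon)\le1 .
\]
For $\xi=G$, since $\Lambda\ge0$, this yields $\varrho G(G-\varepsilon)\le2B\varepsilon$. The first claim follows from $\varepsilon\le G/3$. For $\xi=3B\varepsilon$, it yields $\Lambda(3B\varepsilon+\varepsilon)\le2B\varepsilon$, and the second claim follows by monotonicity.
\end{proof}

Now let $\bx$ be supported on two indices, labelled $1$ and $2$, with $5B\varepsilon\le x_1,x_2\le G$. Put $w=\Omega_{12}$ and $\theta=|w|$. Then $b_1=x_1+wx_2$ and $b_2=x_2+wx_1$. By Lemma \ref{lem-one} and (\ref{outside}),
\begin{equation}\label{pair}
J_1=b_1-wr_2+p_1,\qquad J_2=b_2-wr_1+p_2,\qquad \overline{|p_1|},\ \overline{|p_2|}\le3B\varepsilon .
\end{equation}

The next lemma lets neuron-$2$ fire much faster than neuron-$1$. To have the correct rate, $\nu_1$ must drift up by $1-\theta^2$ between its spikes. Neuron-$2$ adds an oscillation of height about $\theta$ to this drift. The two together do not fit into $[-D,1]$ when $D<\theta-\theta^2$, so neuron-$1$ fires too early.

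\begin{lemma}\label{lem-floor}
Suppose that $\kappa=\theta-\theta^2-D>0$. Let $\beta=c_1\kappa$, where $c_1\in(0,1]$ is a sufficiently small absolute constant. Then $5B\varepsilon>\beta^2\min(G,\beta^2)$.
\end{lemma}
\begin{proof}
All constants in $O(\cdot)$ are absolute; note that $D,\beta\le1/4$. Take
\[
x_2=\min(G,\beta^2),\qquad x_1=\beta x_2,\qquad A=1/\beta .
\]
Suppose the claim fails, that is, $5B\varepsilon\le\beta x_1$. Then (\ref{pair}) applies, and $x_2/2\le b_2\le2x_2$.

Define $\zeta=b_2-\dot\nu_2$ between spikes, and let $\chi$ be the indicator that neuron-$2$ is refractory. In the free state $\zeta=b_2-J_2$, in the clamped state $0<\zeta\le b_2-J_2$, and in the refractory state $\zeta=b_2$. Hence $|\zeta|\le r_1+|p_2|+b_2\chi$. Since $b_1=(1-w^2)x_1+wb_2$,
\begin{equation}\label{drive}
\dot y_2=b_2-r_2-\zeta,\qquad J_1=(1-w^2)x_1+w\dot y_2+w\zeta+p_1 .
\end{equation}
We collect the error terms in
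\[
p(t)=|p_1(t)|+|p_2(t)|+b_2\chi(t)+e^{-A}\bigl(r_1(t-A)+r_2(t)\bigr),
\]
with $r_1=0$ at negative times. From $\overline\chi\le\varrho(x_2+\varepsilon)$, $x_2^2\le\beta x_1$ and $e^{-A}\le\beta^2$, we get $\overline p=O(\beta x_1)$.

Cut $[0,T]$ at the spikes of neuron-$1$. Let $[t_0,t_1]$ be one of the pieces, and put $P=\int_{t_0}^{t_1}p$. We will show that
\begin{equation}\label{isi}
(1-\theta^2)x_1(t_1-t_0)\le1+D-\theta+O(\beta+P).
\end{equation}
Let $H=2(1+D)/b_2$. Since $x_1(3A+2H)=O(\beta)$ and $1+D-\theta\ge0$, we may assume $t_1-t_0>3A+2H$. On $(t_0+A,t_1)$, neuron-$1$ is not refractory and $r_1(t)=e^{-A}r_1(t-A)$. On this interval, therefore, $\dot\nu_1\ge J_1$ and $|\zeta|+|p_1|\le p$.

Consider any window of length $H+A$ in $[t_0+A,t_1]$. If neuron-$2$ spikes in the first $H$ time units of the window, let $\sigma$ be such a spike time. If it does not, then $\nu_2$ rises by at least $2(1+D)-P$ during that time, which forces $P\ge1+D$; let $\sigma$ then be the start of the window. In both cases
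\[
y_2(\sigma)\ge1-P,\qquad \nu_2\le b_2A+P\quad\text{on }[\sigma,\sigma+A].
\]
Also $r_2(\sigma)\le2\int_\sigma^{\sigma+1}r_2$, so $e^{-A}r_2(\sigma)\le2P$. Integrating $\dot y_2=-y_2+\nu_2+b_2-\zeta$ gives
\[
y_2(\sigma+A)\le e^{-A}\bigl(1+r_2(\sigma)\bigr)+b_2(A+1)+2P=O(\beta+P).
\]
Thus each window contains a time with $y_2\ge1-P$ and a time with $y_2\le O(\beta+P)$.

For either sign of $w$, we can now choose $s$ in the earliest window and $t$ in the latest window with $w(y_2(t)-y_2(s))\ge\theta-O(\beta+P)$. By (\ref{drive}),
\[
1+D\ge\int_s^tJ_1\ge(1-\theta^2)x_1(t-s)+\theta-O(\beta+P).
\]
Since $t-s\ge t_1-t_0-3A-2H$, this proves (\ref{isi}).

Sum (\ref{isi}) over the at most $n_1(T)+1$ pieces, divide by $T$, and let $T\to\infty$. We obtain
\[
(1-\theta^2)x_1\le\bigl(1+D-\theta+O(\beta)\bigr)(x_1+\varepsilon)+O(\beta x_1).
\]
Hence $\kappa=O(\beta)$, which is false when $c_1$ is small enough.
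\end{proof}

To prove part (i), choose a pair that attains $D_\Phi$. If $G\le\beta^2$, Lemma \ref{lem-floor} gives $B\eta\ge\beta^2/5$. Otherwise it gives $B\eta\ge\beta^4/(5G)$, while Lemma \ref{lem-one} gives $B\eta\ge\varrho G/3$, and the product of these is $(B\eta)^2\ge\beta^4\varrho/15$. In both cases $B\eta\ge\beta^2\sqrt\varrho/5$. Letting $\eta$ decrease to $\Err(G,\Lambda)$ proves (i).

Without a floor, a small gain does suppress saturation. A bias remains because a synaptic pulse that overlaps a refractory period is partly lost, however rare the spikes are.

\begin{lemma}\label{lem-ref}
If $D=\infty$ and $0<\max_{i\ne j}|\Omega_{ij}|<1$, then $\eta\ge c\varrho$, where $c>0$ depends only on $\bPhi$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-one} and $\varrho\le1$, we may assume that $G$ and $\eta$ are below any given positive constants depending on $\bPhi$. In particular, (\ref{pair}) holds for the two signals used below.

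1) \emph{Some correlation is negative}, say $w=-\theta$. Let $\gamma=\theta/20$ and $G\le\gamma$. Choose $x_1,x_2$ so that $b_2=(1-\theta)G$ and $b_1=(1-\gamma)b_2$. Then $b_1\le x_1<x_2\le G$ and $x_2-x_1=\gamma b_2/(1+\theta)$.

Cut $[0,T)$ at the spikes of neuron-$1$. Suppose a piece $[t_0,t_1)$ contains the spikes $s_1<\dots<s_j$ of neuron-$2$, with $j\ge2$. Put $P=\int_{t_0}^{t_1}(|p_1|+|p_2|)$. We claim that
\begin{equation}\label{overtake}
r_1(s_1)+2P\ge\gamma(j-1).
\end{equation}
Suppose not, and let $d=s_j-s_1$. Neuron-$2$ collects $j-1$ units of charge in $[s_1,s_j]$, so $j-1\le b_2d+r_1(s_1)+P$. Hence $b_2d\ge(1-\gamma)(j-1)$ and $d\ge19$. Neuron-$1$ is free on $[s_1+1,s_j]$, where $\int r_2\ge e^{-1}-e^{-19}>1/3$. Since $J_1\ge-|p_1|$ at all earlier times,
\[
\nu_1(s_j)\ge b_1(d-1)+\theta/3-P\ge(1-3\gamma)(j-1)-\gamma+\theta/3>1 .
\]
This contradiction proves (\ref{overtake}).

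Summing (\ref{overtake}) over the pieces, and letting $s$ run over all spikes of neuron-$2$ before $T$, we get
\[
\sum_s r_1(s)\ge\gamma\bigl(n_2(T)-n_1(T)-2\bigr)-2\int_0^T(|p_1|+|p_2|).
\]
In the refractory period after $s$, the term $\theta r_1$ contributes at least $\theta\varrho\,r_1(s)/2$ to $m_2$. Therefore
\[
\liminf_{t\to\infty}m_2(t)/t\ge\tfrac12\theta\gamma\varrho\,(x_2-x_1)-O(B\varepsilon).
\]
On the other hand, $y_2\ge0$ at the spike times of neuron-$2$, so (\ref{balance}) gives $m_2(t)/t\le B\varepsilon+o(1)$ along these times. Hence $\varepsilon\ge c\varrho G$.

2) \emph{All correlations are non-negative.} Let $w=\theta$ be the largest one, let $G\le\theta/20$, and take $x_1=x_2=G$. Until a third neuron spikes, neurons $1$ and $2$ have identical trajectories, and $J_1\le2G-\theta r_1$. In the refractory state $r_1\ge e^{-1}$, so $\dot m_1\le-\theta/4$ there. It follows that
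\[
(1+\theta)(G-r_1)-\Lambda(0)\le\dot y_1\le-y_1+1+2G .
\]
The right inequality gives $y_1\le1+2G$. For $j\ge3$, put $\omega=\Omega_{j1}+\Omega_{j2}\in[0,2\theta]$. The left inequality gives
\[
\dot\nu_j=\omega(G-r_1)-\Lambda(0)\le\frac{\omega}{1+\theta}\,\dot y_1 .
\]
Thus $\nu_j\le2\theta(1+2G)/(1+\theta)<1$ for small $G$, and no third neuron ever spikes. Consequently $-m_1(t)\ge\theta\varrho(n_1(t)-1)/4$ for all $t$. By (\ref{balance}) and Lemma \ref{lem-one}, $-m_1(t)/t\le3B\varepsilon+o(1)$. Again $\varepsilon\ge c\varrho G$.
\end{proof}

This proves part (ii).

\subsection{Upper Bounds}
Assume $(C_k)$. We use any leak that satisfies
\begin{equation}\label{leak}
\lambda\le\Lambda\le\lambda+\varrho .
\end{equation}
This covers the $\ell_1$ penalty. It also covers $g(a)=a+(\varrho/\lambda)(1-e^{-a})$, which obeys the three rules of \cite{zyz}. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\bPhi$, $k$ and, when it is finite, $D$. A leak above all bias currents keeps the network silent and has error at most $\sqrt k$, so it suffices to treat small $\varrho$.

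\begin{lemma}\label{lem-tools}
(a) If $\bx\ge0$ is $k$-sparse, $L\ge0$ and $\bx+\bq\ge-L\one$, then for every $\lambda>0$,
\[
\tfrac12\|\bPhi\bq\|^2+\lambda\one^T\bq\ge c\lambda\|\bq\|-C\lambda(\lambda+L).
\]
(b) If $|J_i|\le R$ on $[0,t]$, then $\int_s^t|\dot m_i|\le\varrho R\,(2+R(t-s))$ for $0\le s\le t$.
\end{lemma}
\begin{proof}
(a) Take $\mathbf h$ from $(C_k)$ for the support $S$ of $\bx$. Then
\[
\one^T\bq=\mathbf h^T\bPhi\bq+\sum_{j\notin S}(1-\bm\phi_j^T\mathbf h)q_j,
\]
and $q_j\ge|q_j|-2L$ for $j\notin S$. Linear independence gives $\|\bq\|\le C(\|\bPhi\bq\|+\|\bq_{S^c}\|)$. Hence $\one^T\bq\ge c\|\bq\|-C\|\bPhi\bq\|-CL$, uniformly over the finitely many supports. Completing the square proves the claim.

(b) Consecutive spikes are at least $1/R$ apart, so $[s,t]$ meets at most $2+R(t-s)$ refractory periods.
\end{proof}

The next proof adds a squared distance to the objective, as is usual for gradient projection flows \cite{antipin}. We apply this function to $\by$.

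\begin{lemma}\label{lem-up1}
Let $D<\infty$, $G=\varrho^{-1/2}$, and let $\lambda$ be a sufficiently large constant. Under (\ref{leak}), $\Err(G,\Lambda)\le C\lambda\sqrt\varrho$ for all sufficiently small $\varrho$.
\end{lemma}
\begin{proof}
Assume $1\le\lambda\le G$. Put $\bq=\by-\bx$, $\bff=\bOm\bq+\lambda\one$ and
\[
Z=\bigl(\|\bq+\lambda\one\|^2+\|\bPhi\bq\|^2+\lambda^2\bigr)^{1/2}.
\]
Then $c(\|\bq\|+\lambda)\le Z\le C(\|\bq\|+\lambda)$ and $Z\dot Z=\sum_i\dot y_i(q_i+f_i)$. By (\ref{current}), $\br-\bJ=\bff+\bd$, where $\bd=\Lambda(\ba)-\lambda\one-\bOm\bnu$ has norm at most $C$.

For a free or refractory neuron, $\dot y_i=-f_i-d_i-\dot m_i$, and so
\[
\dot y_i(q_i+f_i)+f_iq_i\le CZ(1+|\dot m_i|).
\]
For a clamped neuron, $\dot y_i=-r_i$, $J_i<0$, $q_i\le r_i$ and $0\le r_i\le f_i+d_i$. Therefore
\[
\dot y_i(q_i+f_i)+f_iq_i=(r_i-q_i)(J_i+d_i)-r_i^2\le CZ .
\]
Lemma \ref{lem-tools}(a) with $L=D$ gives $\bff^T\bq\ge c\lambda Z-C\lambda^2$. Hence there is a constant $C_1$ such that
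\begin{equation}\label{descent}
\dot Z\le-c\lambda+C(1+\|\dot\bmm\|)\qquad\text{whenever } Z\ge C_1\lambda .
\end{equation}

Choose a constant $C_2\ge C_1$ with $Z(0)\le C_2G$. Up to the first time at which $Z=2C_2G$, we have $|J_i|\le CG$. Since $\varrho G^2=1$, Lemma \ref{lem-tools}(b) gives $\int_s^t\|\dot\bmm\|\le C(1+t-s)$ up to that time. None of these constants depends on $\lambda$. We can thus fix $\lambda$ so large that (\ref{descent}) implies
\[
Z(t)\le Z(s)+C-(t-s)
\]
on each interval $[s,t]$ before that time on which $Z\ge C_1\lambda$. It follows that $Z\le C_2G+C$, which is less than $2C_2G$ for small $\varrho$. So the estimate holds at all times, and $\limsup Z\le C_1\lambda+C$. Hence $\limsup\|\br-\bx\|\le C\lambda$. The same bound holds for $\ba(t)=t^{-1}\int_0^t\br+\br(t)/t$, and division by $G$ proves the claim.
\end{proof}

Without a floor, the potentials are unbounded below, and we must first show that the traces stay bounded uniformly in $\varrho$. We use the distance to a polyhedron of the kind that appears in the dual view of \cite{chou}. We also use Hoffman's bound \cite{hoffman}: there is a constant $C$, depending only on $\bPhi$, such that whenever the set $\{\bu:\bPhi^T\bu\ge\mathbf c\}$ is non-empty, its distance from any point $\bu_0$ is at most $C\|(\mathbf c-\bPhi^T\bu_0)^+\|$.

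\begin{lemma}\label{lem-up2}
Let $D=\infty$, $G=1$ and $\lambda=K\varrho$, where $K$ is a sufficiently large constant. Under (\ref{leak}), $\Err(G,\Lambda)\le CK\varrho$ for all sufficiently small $\varrho$.
\end{lemma}
\begin{proof}
Assume $\lambda\le1$. Put $\bv(t)=\int_0^t(\br-\bx)$ and $\bpsi(t)=\int_0^t\Lambda(\ba)+\bmm(t)$. Then (\ref{balance}) reads $\by=-\bOm\bv-\bpsi$.

1) \emph{Boundedness.} Let $\bz=\br+\bnu^+$, $Q=\br^T\bnu^-$ and $U=\frac12\|\bPhi(\bz-\bx)\|^2+Q$. These functions do not jump at spikes. We have $\bff:=\bOm(\bz-\bx)=\br-\bJ+\bd$, where $\bd=\bOm\bnu^+-\Lambda(\ba)$ has norm at most $C$. The contribution of neuron-$i$ to $\dot U$ is
\[
\begin{cases}
f_i(d_i-f_i), & \nu_i>0,\\
-r_i(r_i+d_i)-r_i\nu_i^-, & \nu_i<0,\\
-r_i(r_i+d_i)+r_i\dot m_i, & \nu_i=0.
\end{cases}
\]
In the last case we used that $\dot\nu_i=0$, and hence $J_i=\dot m_i$, almost everywhere on $\{\nu_i=0\}$. Summing over $i$,
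\begin{equation}\label{U}
\dot U\le C-Q+\|\br\|\,\|\dot\bmm\| .
\end{equation}

As long as $\bpsi\ge-\one$, the vector $-\bPhi\bv$ is feasible for
\[
\Delta=\min\{\|\bu\|:\bPhi^T\bu\ge\by-\one\}.
\]
By Hoffman's bound, $\Delta$ is then locally Lipschitz in time, and $\Delta\le C\|\br\|$ because $\by-\one\le\br$. Let $\bu$ be the minimizer at time $t$. By (\ref{balance}), the vector $\bu+h\bPhi(\bx-\br)$ violates the constraints at time $t+h$ by at most $h(C+\|\dot\bmm\|)+o(h)$. Applying Hoffman's bound again,
\[
\Delta\dot\Delta\le\bu^T\bPhi(\bx-\br)+C\Delta(1+\|\dot\bmm\|).
\]
Moreover,
\begin{equation}\label{ur}
\bu^T\bPhi\br\ge(\by-\one)^T\br\ge\|\br\|^2-Q-C\|\br\| .
\end{equation}
Let $Z=(1+\Delta^2+4U)^{1/2}$. Then $Z^2\le C(1+\|\br\|^2+Q)$, and (\ref{ur}) implies $\|\br\|\le CZ$. Combining the last three displays,
\[
Z\dot Z\le-\|\br\|^2-Q+CZ(1+\|\dot\bmm\|),
\qquad\text{so}\qquad
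\dot Z\le-cZ+C(1+\|\dot\bmm\|).
\]

Note that $Z(0)\le C$. For $R>Z(0)$, consider the maximal initial time interval on which $Z\le R$ and $\bpsi\ge-\one$. On it, Lemma \ref{lem-tools}(b) gives $\int_s^t\|\dot\bmm\|\le C\varrho R^2(1+t-s)$. Integrating the differential inequality, we get $Z\le C_3(1+\varrho R^2)$, with $C_3\ge Z(0)$ independent of $R$ and $K$. Fix $R=3C_3$. For large $K$ and then small $\varrho$, we have on this interval
\[
Z\le2C_3<R,\qquad \psi_i(t)\ge K\varrho t-C\varrho(1+t)\ge-\tfrac12 .
\]
Hence the interval is $[0,\infty)$, and for all $t$,
\begin{equation}\label{bounded}
\|\br\|+Q\le C,\qquad \bpsi=\lambda t\one+\bm\delta,\qquad \int_0^t\|\dot{\bm\delta}\|\le C\varrho(1+t),
\end{equation}
where $\bm\delta(0)=0$ and $C$ does not depend on $K$.

2) \emph{Accuracy.} Let $F=\frac12\|\bPhi\bv\|^2+\bpsi^T\bv$. We have $\by\le\br+\one$, $\bx\ge0$ and $-\by^T\br\le Q$. Thus (\ref{bounded}) gives
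\[
\dot F=\by^T(\bx-\br)+\dot\bpsi^T\bv\le C+\dot\bpsi^T\bv .
\]
Since $F\ge\bpsi^T\bv$,
\[
\frac{d}{dt}\frac Ft\le\frac Ct+\Bigl(\dot{\bm\delta}-\frac{\bm\delta}t\Bigr)^T\frac{\bv}t .
\]
Let $\epsilon=\limsup\|\bv\|/t$, which is finite. Integrating from time $1$ and using (\ref{bounded}), we find $\limsup F/t^2\le C\varrho\epsilon$. In the other direction, Lemma \ref{lem-tools}(a) with $\bq=\bv/t$ and $L=0$ gives
\[
F/t^2\ge(c\lambda-C\varrho)\|\bv\|/t-C\lambda^2\qquad\text{for } t\ge1 .
\]
For large $K$, the two bounds imply $\epsilon\le C\lambda$. Finally, $\ba(t)-\bx=(\bv+\br)/t$.
\end{proof}

Lemmas \ref{lem-up1} and \ref{lem-up2} give part (iii), and Theorem \ref{main} is proved.

\section{Two Examples}
The first example concerns convergence to critical points. Take two atoms with $\Omega_{12}=1/2$, the floor $D=0$, and the gain $G=1$. A critical point $\ba^*$ of (\ref{opt}) satisfies
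\[
\bigl(\bOm(\ba^*-\bx)+\Lambda(\ba^*)\bigr)^T(\bx-\ba^*)\ge0,
\]
so it lies within $2\sqrt2\,\lambda g'(0)$ of $\bx$. By Lemma \ref{lem-floor}, however, $\Err(1,\Lambda)$ exceeds a positive absolute constant for every leak and every $\varrho\in(0,1]$. For any fixed $g$ and small $\lambda$, the rates therefore fail to converge to a critical point for some signal. So \cite[Theorem 1]{zyz} does not hold for the neuron described there, and the discrepancy does not vanish as $t^{ref}\to0$. The terms missing from equation (10) of that paper are $\ell_i/t$ and $m_i/t$.

The second example concerns deeper floors. Part (i) of Theorem \ref{main} needs $D<D_\Phi\le1/4$, and its constant is small for incoherent dictionaries. With more than two active neurons, the same limit occurs at every finite depth and at arbitrarily small coherence.

\begin{proposition}\label{prop}
For every finite $D\ge0$ there is $c(D)>0$ with the following property. For each integer $K\ge4(1+D)^2$ and $k=K+1$, there is a dictionary with coherence $(1+D)/K$ and $\|\bOm-\mathbf I\|_2\le1/2$ for which $\cR_D\ge c(D)\sqrt\varrho$ for all $\varrho\in(0,1]$.
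\end{proposition}
\begin{proof}
Let $w=(1+D)/K$ and $w'=Kw=1+D$, so that $ww'\le1/4$. Take orthonormal atoms $\bm\phi_2,\dots,\bm\phi_{K+1}$ and a unit atom $\bm\phi_1$ that has correlation $w$ with each of them. Then $\|\bOm-\mathbf I\|_2=\sqrt{ww'}\le1/2$, so $B\le2$.

Use signals with $x_2=\dots=x_{K+1}$. By symmetry, these $K$ neurons have identical trajectories. Hence (\ref{pair}) holds with $b_1=x_1+w'x_2$ and $J_1=b_1-w'r_2+p_1$, while $b_2$ and $J_2$ are unchanged. The second identity in (\ref{drive}) becomes
\[
J_1=(1-ww')x_1+w'\dot y_2+w'\zeta+p_1 .
\]
Choose $x_1,x_2,A,H,p$ as in Lemma \ref{lem-floor}, for some $\beta\le1/4$, and suppose $5B\varepsilon\le\beta x_1$. The estimates on $\overline p$ and on $y_2$ in each window still apply, with constants that now depend on $D$. Since $1+D-w'=0$, inequality (\ref{isi}) becomes
\[
(1-ww')x_1(t_1-t_0)\le O(\beta+P).
\]
Summation gives $3/4\le O(\beta)$, which is false for a small $\beta=\beta(D)$. Thus $5B\varepsilon>\beta^2\min(G,\beta^2)$, and Lemma \ref{lem-one} finishes the proof as in part (i).
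\end{proof}

\section{Conclusion}
For $k\ge2$ and $t^{ref}\le\tau$, on every non-orthogonal dictionary that satisfies $(C_k)$, the best worst-case error of the A-SSR firing rates has order $\sqrt{t^{ref}/\tau}$. The choice of penalty cannot improve this order, while removing the floor improves it to exactly $t^{ref}/\tau$. These results do not exclude constant-factor gains from non-convex penalties, or larger gains on signals whose non-zero entries are all large. By Proposition \ref{prop}, no single finite floor depth gives the better order for all dictionaries. We have not determined whether a finite depth chosen for each dictionary does.

\end{document}
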